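\documentclass[12pt]{article}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\F}{\mathcal F}
\newcommand{\RR}{\mathcal R}
\newcommand{\HH}{\mathcal H}
\newcommand{\CC}{\mathcal C}
\newcommand{\es}{\varnothing}
\newcommand{\ein}{\varepsilon_{\mathrm{in}}}
\newcommand{\eout}{\varepsilon_{\mathrm{out}}}

\title{Unit flow polytopes of acyclic networks are affinely isomorphic when their graphs are isomorphic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

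\begin{abstract}
Doignon and Saito (2022) characterize the adjacency of vertices on the polytope of unit flows of an acyclic network with one source and one sink. The Multiple Choice Polytope (MCP) of random utility theory is such a flow polytope. We ask how much of the polytope is determined by this adjacency, and prove that two such flow polytopes with isomorphic graphs are affinely isomorphic. Nothing is assumed about their dimensions. A given isomorphism of the graphs need not be affine, but it becomes so after composition with automorphisms which we call reflections and describe completely. Once idle arcs are contracted, non-affine automorphisms exist exactly when the network has twin nodes of in- and out-degree two. For $n\ge5$ alternatives, it follows that all automorphisms of the graph are affine for the MCP, and also for the flow polytopes that Davis-Stober, Doignon, Fiorini, Glineur and Regenwetter (2018) attach to weak orders, interval orders and semiorders. For $n\ge 5$ we also determine the automorphism group of the MCP, which has order $2^{n(n-1)+1}\,n!$.
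\end{abstract}

\section{Introduction}

\citet{BM} explain stochastic choice by a probability distribution on the linear orderings of the alternatives. When every subset of alternatives is a choice set, the choice probabilities so obtained form the Multiple Choice Polytope (MCP). \citet{Fal} describes the MCP by affine inequalities. \citet{Fio} recognizes in it the polytope of unit flows of an acyclic network, and \citet{DDFGR} build further flow polytopes for models based on weak orders, interval orders and semiorders.

\citet{DS} determine which vertices, and which facets, are adjacent on the flow polytope of any acyclic network. On the MCP, they relate the adjacency of vertices to the work of \citet{Tur} on identification: two orderings give adjacent vertices exactly when their mixtures can be recovered from choice probabilities. Their results lead from the network to the graph of the polytope. Here we go in the other direction. Does the abstract graph determine the flow polytope?

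For general polytopes, the graph does not even determine the dimension. Positive results are known within some classes, among them simple polytopes \citep{BML,Kal}, zonotopes \citep{BEZ}, matroid polytopes (\citealp{PS}, building on \citealp{Mau}) and, recently, slices of cubes \citep{BCGMP}. \citet{Bay} surveys the subject. As for flow polytopes, \citet{HO} use the graphic matroid of the network to compare them with order polytopes under affine equivalence. We know of no earlier work that recovers flow polytopes from their graphs.

These graphs may seem to carry little information. For four alternatives, the MCP has dimension $17$ and its graph is the complete graph on $24$ vertices minus a perfect matching. For any larger number of alternatives the diameter is still $2$ \citep{DS}. Moreover, an automorphism of the graph of a flow polytope can send a square face to four vertices that do not form a face. So there is no rule that reads the faces off the graph, as there is for simple polytopes.

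We prove nevertheless that two flow polytopes with isomorphic graphs are affinely isomorphic (Theorem~\ref{thm_main}). Here and throughout, networks are acyclic with one source and one sink, and flows have value $1$. The theorem also describes all isomorphisms between the graphs. It cannot be extended to a comparison of flow polytopes with arbitrary $0/1$-polytopes (Example~\ref{ex_half}), and its analogue for the adjacency of facets is false (Remark~\ref{rem_facets}).

The proof has three parts. In Section~\ref{se_bubbles} we show that the graph determines how many times two source--sink paths separate. This number is affine in each of the two paths, which leads to a notion of reflection. Section~\ref{se_reflections} classifies the reflections. In Section~\ref{se_main} we use them to correct a given isomorphism until it matches two parallel arcs of one network with two parallel arcs of the other, and then argue by induction. Sections~\ref{se_MCP} and~\ref{se_other} treat the MCP and the three other polytopes.

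Two of the ideas we use have known antecedents. \citet{Mau} propagates information through the squares of a matroid basis graph, as we do in Proposition~\ref{prop_beta}; our additional difficulty is that the graph does not single out the squares. The recombination of two paths at a common node is central in \citet{DS} and, for linear orderings, in \citet{CT}.

\section{Basic Definitions and Results}

\subsection{Networks and routes}

A \textsl{network} $D=(N,A,s,t)$ is a finite acyclic directed graph with distinct nodes $s$ and $t$, the \textsl{source} and the \textsl{sink}, such that each node and each arc lies on an $s$--$t$ path. The other nodes are \textsl{internal}. We allow parallel arcs. This gives the same polytopes as in \citet{DS}, because subdividing an arc, or deleting an arc which is on no $s$--$t$ path, does not change the affine type of the flow polytope.

We write $u\preceq v$ when there is a path, possibly without arcs, from $u$ to $v$, and $u\prec v$ when moreover $u\ne v$. To \textsl{reverse} a network is to reverse all its arcs and interchange $s$ and $t$; statements obtained in this way are called \textsl{dual}.

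A \textsl{route} is an $s$--$t$ path, and $\RR(D)$ is the set of routes. For a route $P$, we let $P(a)$ equal $1$ if the arc $a$ is on $P$ and $0$ otherwise, and define $P(v)$ likewise for a node $v$. Sums of routes are sums of these vectors.

\subsection{Flow polytopes and their graphs}

The \textsl{flow polytope} $\F(D)\subseteq\mathbb R^A$ is the convex hull of the vectors $(P(a))_{a\in A}$, for $P\in\RR(D)$. We identify its vertices with the routes. Its \textsl{graph} $G(D)$ has vertex set $\RR(D)$, two routes being \textsl{adjacent} when they span an edge of $\F(D)$.

A function on $\RR(D)$ is \textsl{affine} if it is the restriction of an affine function on $\mathbb R^A$. Equivalently, it is obtained by giving weights to the arcs and summing them along each route. A bijection $\RR(D)\to\RR(D')$ is \textsl{affine} if it extends to an affine isomorphism $\F(D)\to\F(D')$. This holds if and only if it makes the affine functions on $\RR(D)$ correspond exactly to those on $\RR(D')$.

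\subsection{Trim networks}\label{sub_trim}

A network is \textsl{trim} if each internal node has in-degree and out-degree at least~$2$. If an internal node $v$ has a single incoming arc $(u,v)$, we may contract this arc, merging $v$ into $u$; dually if $v$ has a single outgoing arc. Such arcs are commonly called \textsl{idle}. The contraction produces a network and an affine bijection between the sets of routes. Repeating it, we \textsl{trim} any network.

A trim network with at least two routes has two parallel arcs with tail $s$: look at the second node in a topological order.

We need three results of \citet{DS}. In the numbering of the arXiv version they are Lemma~4.1, Proposition~4.2, and Proposition~6.6 together with Lemma~6.4, the last two being specialized to trim networks.

\begin{proposition}[\citealp{DS}]\label{prop_DS}
Let $D$ be a network.
\begin{enumerate}[\quad\rm(i)]
\item A face of $\F(D)$ contains each route included in the union of the routes that are its vertices.
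\item Two distinct routes are adjacent if and only if, for each common node $v$, they coincide before $v$ or after $v$.
\item If $D$ is trim and has at least two routes, the inequalities $x(a)\ge0$, for $a\in A$, define distinct facets of $\F(D)$, and there is no other facet.
\end{enumerate}
\end{proposition}

\section{The Bubbles of two Routes}\label{se_bubbles}

The common nodes of two routes $P$ and $Q$ come in the same order on both. Between two consecutive common nodes, either $P$ and $Q$ use the same arc, or they use different paths. In the second case the two paths are the \textsl{sides} of a \textsl{bubble}. The number of bubbles is
\begin{equation}\label{eq_beta}
\beta(P,Q)\;=\;\sum_{v\in N}P(v)\,Q(v)\;-\;\sum_{a\in A}P(a)\,Q(a)\;-\;1 .
\end{equation}
Thus $\beta$ is symmetric, affine in each argument, and unchanged by trimming. We have $\beta(P,Q)=0$ exactly when $P=Q$. By Proposition~\ref{prop_DS}(ii), $\beta(P,Q)=1$ exactly when $P$ and $Q$ are adjacent.

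An arc \textsl{enters} $Q$ if its head is on $Q$ but the arc is not. So $\beta(P,Q)$ is the number of arcs of $P$ that enter $Q$. Note that a route adjacent to $Q$ coincides with $Q$ once it has entered $Q$.

When $\beta(P,Q)\ge2$, the \textsl{middle} of $\{P,Q\}$ is the set of common nodes $v$ such that $P$ and $Q$ differ both before and after $v$. We write $I(P,Q)$ for the set consisting of $P$, $Q$ and their common neighbors in $G(D)$.

Suppose now $\beta(P,Q)=2$. The middle is then the node set of a common subpath, possibly a single node. Taking one side from $P$ and one from $Q$ gives two further routes $R$ and $S$, with $R+S=P+Q$. We say that the pairs $\{P,Q\}$ and $\{R,S\}$ are \textsl{opposite}; this relation is symmetric. The affine function
\[
f_{PQ}(X)\;:=\;\beta(X,P)+\beta(X,Q)-2
\]
is nonnegative on $\RR(D)$ and vanishes exactly on $I(P,Q)$. For opposite pairs, $f_{PQ}=f_{RS}$.

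\begin{lemma}\label{lem_middle}
Let $\beta(P,Q)\ge2$, and let $X$ be adjacent to both $P$ and $Q$. If $X$ meets the middle of $\{P,Q\}$, then $\beta(P,Q)=2$ and $X$ belongs to the opposite pair. Otherwise $X$ is adjacent to all routes included in $P\cup Q$.
\end{lemma}

\begin{proof}
Suppose $X$ passes through a node $v$ of the middle. It coincides with $P$ on one side of $v$ and with $Q$ on one side of $v$, and these sides must differ. Hence $\beta(P,Q)=\beta(P,X)+\beta(X,Q)=2$, and $X$ is in the opposite pair.

Suppose $X$ misses the middle. For a route $R\subseteq P\cup Q$, let $S$ take the other side in each bubble. Then $\beta(X,R)+\beta(X,S)=\beta(X,P)+\beta(X,Q)=2$. Both $R$ and $S$ meet the middle, so they differ from $X$, and both terms on the left equal~$1$.
\end{proof}

\begin{lemma}\label{lem_two}
Two distinct nonadjacent routes $P$, $Q$ satisfy $\beta(P,Q)=2$ if and only if $I(P,Q)=I(R,S)$ for another pair $\{R,S\}$ of distinct nonadjacent routes.
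\end{lemma}

\begin{proof}
If $\beta(P,Q)=2$, take the opposite pair. Conversely, a nonadjacent pair $\{R,S\}\ne\{P,Q\}$ in $I(P,Q)$ consists of common neighbors of $P$ and $Q$. Assume $\beta(P,Q)\ge3$ and take a third route $X\subseteq P\cup Q$. By Lemma~\ref{lem_middle}, $R$ and $S$ are adjacent to $X$. Hence $X\in I(R,S)=I(P,Q)$. As $X$ meets the middle of $\{P,Q\}$, this contradicts Lemma~\ref{lem_middle}.
\end{proof}

\begin{lemma}\label{lem_levels}
Let $\beta(P,Q)=\beta(P',Q')=2$. If $f_{PQ}$ and $f_{P'Q'}$ take the value $0$ on the same routes and the value $1$ on the same routes, then $f_{PQ}=f_{P'Q'}$.
\end{lemma}

\begin{proof}
The set $I(P,Q)=I(P',Q')$ is the vertex set of a face. By Proposition~\ref{prop_DS}(i) it consists of all routes of a subnetwork $K$. Call \textsl{ear} a path with at least one arc whose two ends are in $K$, while its arcs and its other nodes are not.

If a route $X$ includes several ears, take a route $Z$ of $K$ through the end of the first one. Recombining $X$ and $Z$ at this node gives $X+Z=X'+X''$, where the routes $X'$ and $X''$ have fewer ears than $X$. So it suffices to compare the two affine functions on the routes with one ear. We show that $f_{PQ}\le2$ on these routes. The same then holds for $f_{P'Q'}$, and the lemma follows.

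For a path $U$, let $\nu(U)$ be the number of its arcs entering $P$ plus the number of its arcs entering $Q$. On routes, $\nu=f_{PQ}+2$; hence $\nu\le2$ on all paths of $K$. Let $X$ consist of a path $X_1$ of $K$, an ear $E$ from $u$ to $w$, and a path $X_2$ of $K$. Then $\nu(E)=P(w)+Q(w)$, and we must prove $\nu(X)\le4$.

This is clear if $\nu(E)=0$ or $\nu(X_1)=0$. So assume that $w$ is on $P$, say, and that $\nu(X_1)>0$. All $w$--$t$ paths of $K$ have the same value of $\nu$, so we may take $X_2\subseteq P$. Let $x$ and $y$ be the first and last nodes of the middle of $\{P,Q\}$. If $y\prec w$, then $\nu(E)+\nu(X_2)=2$ and we are done.

If $w\preceq y$, extend $X_1$ to a route of $K$. This route enters $P$ or $Q$ before $y$, and therefore passes through $y$. By Lemma~\ref{lem_middle} it is included in $P\cup Q$. Its only arc counted by $\nu$ before $y$ is then the one with head $x$, which is counted once. Hence $\nu(X_1)=1$ and $x\preceq u\prec w\preceq y$. This gives $\nu(X_2)=1$ and $\nu(X)=4$.
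\end{proof}

\begin{proposition}\label{prop_beta}
For any two networks $D$ and $D'$, every isomorphism from $G(D)$ to $G(D')$ preserves $\beta$.
\end{proposition}

\begin{proof}
Identify the routes of the two networks through the isomorphism, and write $\beta$ and $\beta'$ for the two counts of bubbles. By Lemma~\ref{lem_two}, $\min(\beta,3)=\min(\beta',3)$. For $\beta(P,Q)=2$, we have $f_{PQ}(X)=1$ exactly when $\{\beta(X,P),\beta(X,Q)\}=\{1,2\}$. So the sets on which $f_{PQ}$ equals $0$, respectively $1$, are the same for both networks.

Let $\{P,Q\}$ and $\{R,S\}$ be opposite in $D$. Then $f_{PQ}=f_{RS}$ in $D$, and Lemma~\ref{lem_levels} applied in $D'$ gives, for all $X$,
\begin{equation}\label{eq_square}
\beta'(X,P)+\beta'(X,Q)\;=\;\beta'(X,R)+\beta'(X,S).
\end{equation}
We now prove $\beta'(X,Q)=\beta(X,Q)$ by induction on $k=\beta(X,Q)$, and may assume $k\ge3$. In $D$, obtain $R$, $S$ and $P$ from $Q$ by taking the side of $X$ in the first bubble, in the second bubble, and in both, respectively. Then \eqref{eq_square} yields $\beta'(X,Q)=2(k-1)-(k-2)=k$.
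\end{proof}

\begin{example}\label{ex_half}
Place $m\ge3$ layers of two nodes between $s$ and $t$, with all arcs from $s$ to the first layer, from each layer to the next, and from the last layer to $t$. A route is a word $y_1\dots y_m$ in $\{0,1\}^m$. Set $y_0=y_{m+1}=0$, and encode the route by the $m+1$ sums $y_{i-1}+y_i$ modulo~$2$. The codes are all the words of even weight, and $\beta$ is half the Hamming distance between codes.

So $G(D)$ is the graph of the half-cube of dimension $m+1$, whereas $\F(D)$ has dimension $|A|-|N|+1=2m-1$. Each permutation of the $m+1$ positions is an automorphism of $G(D)$. For $m=3$, the pair $\{0000,1111\}$ is opposite to $\{1100,0011\}$ and not to $\{1010,0101\}$. Hence the graph does not determine which pairs are opposite.
\end{example}

\section{The Reflections of a Network}\label{se_reflections}

\begin{definition}\label{def_reflection}
A \textsl{reflection} of $D$ is a mapping $\sigma\colon\RR(D)\to\RR(D)$ for which there is a nonzero function $h\colon\RR(D)\to\{-1,0,1\}$, its \textsl{height}, such that for all routes $X$ and $Y$
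\begin{equation}\label{eq_reflection}
\beta(\sigma X,Y)\;=\;\beta(X,Y)+h(X)\,h(Y).
\end{equation}
\end{definition}

The height determines $\sigma$, and $\sigma$ determines the height up to sign. Taking $Y=X$ shows that $\sigma X=X$ if $h(X)=0$, and that $\sigma X$ is adjacent to $X$ otherwise. Taking $Y=\sigma X$ then gives $h(\sigma X)=-h(X)$. It follows from \eqref{eq_reflection} that $\sigma$ is an involution preserving $\beta$, hence an automorphism of $G(D)$. If a bijection $\psi$ preserves $\beta$, then $\psi\sigma\psi^{-1}$ is a reflection with height $h\circ\psi^{-1}$.

Let $X$ and $X'$ be adjacent, their bubble having sides $B\subseteq X$ and $B'\subseteq X'$. The \textsl{inner} nodes of a side are those other than its ends. The difference $\beta(X',Y)-\beta(X,Y)$ is the sum along $Y$ of the following arc weights:
\begin{equation}\label{eq_weights}
c(a)=\begin{cases}
+1&\text{if $a$ is the last arc of $B$,}\\
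-1&\text{if $a$ is the last arc of $B'$,}\\
-1&\text{if $a\notin B$ and its head is an inner node of $B$,}\\
+1&\text{if $a\notin B'$ and its head is an inner node of $B'$,}\\
\phantom{+}0&\text{otherwise.}
\end{cases}
\end{equation}
Indeed, an arc counts $+1$ for entering $X'$ and $-1$ for entering $X$.

For two parallel arcs $e$ and $e'$, the \textsl{exchange} of $e$ and $e'$ replaces either one by the other in all routes. It is affine. By \eqref{eq_weights} it is a reflection, with height $Y\mapsto Y(e)-Y(e')$. We next build reflections of a second kind.

\begin{definition}\label{def_ladder}
A \textsl{ladder} consists of the following data.
\begin{enumerate}[\quad(i)]
\item Disjoint pairs $W_1,\dots,W_k$ of internal nodes, with $k\ge1$, called \textsl{layers}. These nodes have in- and out-degree $2$, and each node of $W_i$ sends an arc to each node of $W_{i+1}$. The four arcs with head in $W_1$ are the \textsl{entries}, and the four arcs with tail in $W_k$ are the \textsl{exits}.
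\item A \textsl{mirror} $*$. This is an involutive automorphism of $D$ which interchanges the two nodes of each layer, and fixes all other nodes and all arcs not incident with a layer.
\item A \textsl{sign} $\pm1$ on each entry and each exit. Opposite signs are required on two entries with the same head, on two exits with the same tail, and on mirror images.
\end{enumerate}
Two internal nodes are \textsl{twins} if their in- and out-degrees equal $2$ and, counting multiplicities, they have the same in-neighbors and the same out-neighbors.
\end{definition}

Each layer of a ladder consists of twins, and any two twins form a ladder with one layer, for a suitable mirror and suitable signs. By acyclicity, no route contains two twins. So a route $Y$ meeting a ladder uses one entry, one node of each layer, and one exit. Let $\ein(Y)$ and $\eout(Y)$ be the signs of this entry and this exit, and put
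\[
h(Y)\;=\;\tfrac12\big(\ein(Y)+\eout(Y)\big).
\]
Put $h(Y)=0$ for the other routes. The \textsl{flip} of the ladder sends $Y$ to $Y^*$ if $h(Y)\ne0$, and fixes $Y$ otherwise. For later use, note that a flip $\sigma$ satisfies
\begin{equation}\label{eq_exit}
\eout(\sigma Y)\;=\;-\ein(Y)\qquad\text{for each route $Y$ meeting its ladder.}
\end{equation}

\begin{lemma}\label{lem_flip}
The flip of a ladder is a reflection with height $h$, and it is not affine.
\end{lemma}

\begin{proof}
It suffices to check \eqref{eq_reflection} when $h(X)=1$. Use the weights \eqref{eq_weights} for $X$ and $X'=X^*$. They vanish on the routes missing the ladder. For a node $v$ of the ladder, set $\eta(v)=1$ if $v$ is on $X$, and $\eta(v)=-1$ if $v$ is on $X^*$. Let $Y$ pass through $v$. By induction on the layer of $v$, the part of $Y$ up to $v$ has weight $\frac12(\ein(Y)-\eta(v))$. For $v\in W_k$, the rest of $Y$ has weight $\frac12(\eout(Y)+\eta(v))$. The total is $h(Y)$, as required.

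Next, fix a path from $W_1$ to $W_k$. Choose two paths from $s$ to its first node, one through each entry, and two paths from its last node to $t$, one through each exit. The four resulting routes, indexed by their signs, satisfy $Y_{++}+Y_{--}=Y_{+-}+Y_{-+}$. The flip moves the first two off the fixed path and fixes the last two. So it is not affine.
\end{proof}

\begin{proposition}\label{prop_reflections}
Every reflection of a trim network is an exchange or a flip.
\end{proposition}

\begin{proof}
Let $\sigma$ be a reflection with height $h$. Call \textsl{couple} a pair $(X,\sigma X)$ with $h(X)=1$. Each couple has sides $B\subseteq X$ and $B'\subseteq\sigma X$, and $h$ is the sum of the corresponding weights \eqref{eq_weights}. If both sides of some couple are single arcs, $h$ is the height of an exchange. Assume from now on that there is no such couple.

\medskip\noindent\textsl{Step 1: signs.}
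Call a node $v$ \textsl{left-variable} if the $s$--$v$ paths do not all have the same weight, and \textsl{right-variable} if the $v$--$t$ paths do not. Differences of such weights are differences of heights, so these notions do not depend on the couple. Let $W$ be the set of nodes with both properties. If $u\preceq v$ and $u$ is left-variable, so is $v$; and dually. Hence a path between two nodes of $W$ stays in $W$.

Let $v\in W$. Weights are integers and $|h|\le1$, so the $s$--$v$ paths have exactly two weights, differing by $1$. Give the sign $+1$ to the heavier paths and $-1$ to the lighter ones. Do the same for the $v$--$t$ paths. The height of a route through $v$ is then half the sum of the signs of its two parts. Prolonging an $s$--$v$ path by an arc inside $W$ does not change its sign.

Call \textsl{entry} an arc from outside $W$ into $W$. Its tail is right-variable, hence not left-variable. So all paths from $s$ that end with this arc have the same sign, which we give to the entry. Define \textsl{exits} and their signs dually. A route meeting $W$ has one entry and one exit, and its height is half the sum of their signs.

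Every path inside $W$, even a single node, extends to a route of height $1$ and to a route of height $-1$. Every entry or exit lies on a route whose height is its sign.

\medskip\noindent\textsl{Step 2: for any couple, the nodes of $W$ on $X$ or $\sigma X$ are exactly the inner nodes of $B$ and $B'$, and both sides have inner nodes.}
At a common node, $X$ and $\sigma X$ have one of their two parts in common. As their heights are $1$ and $-1$, such a node is not in $W$.

Let $v$ be an inner node of $B$, and let $a\notin B$ be any arc with head $v$. There is one, since the network is trim. Walk backward from the tail of $a$ until first reaching $s$ or an inner node of $B$ or $B'$, and then go back to $s$ along $X$ or $\sigma X$. By acyclicity this walk avoids the last arcs of $B$ and $B'$. We get an $s$--$v$ path of weight $-1$ ending with $a$, whereas the part of $X$ up to $v$ has weight $0$. So $v$ is left-variable, and dually it is right-variable. Replacing $h$ with $-h$ gives the same for $B'$. We have also shown:
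\begin{quote}
($*$) an entry outside $B$ whose head is an inner node of $B$ is negative, and an entry outside $B'$ whose head is an inner node of $B'$ is positive.
\end{quote}

Suppose that one side, say $B'$, is a single arc. By \eqref{eq_weights}, each route of height $1$ then includes $B$. The routes including $B'$ are as many as those including $B$, and have height $-1$. There is a further route of height $-1$ through an inner node of $B$. This is impossible, because $\sigma$ matches the routes of height $1$ with those of height~$-1$.

\medskip\noindent\textsl{Step 3: the arcs at the nodes of $W$.}
First, there is no \textsl{shortcut} in $W$, that is, no arc $(u,v)$ with $u,v\in W$ for which another $u$--$v$ path exists. Indeed, the other path would lie on a route $X$ of height $1$. Use the couple $(X,\sigma X)$. The parts of $X$ up to $u$ and up to $v$ are positive and have weight $0$. Prolonging the first one by the shortcut gives a positive $s$--$v$ path of weight $-1$, a contradiction.

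Second, a node of $W$ which is not minimal in $W$ for $\preceq$ receives no entry. Indeed, it receives an arc from $W$. This arc lies on the side $B$ of one couple and on the side $B'$ of another, so by ($*$) an entry would have both signs.

Third, a minimal node of $W$ receives only entries, and both signs occur among them. By ($*$), applied to couples using these entries, there is exactly one of each sign. Dual statements hold for exits.

\medskip\noindent\textsl{Step 4: the ladder.}
Fix a couple. Let $u_1,\dots,u_k$ and $v_1,\dots,v_l$ be the inner nodes of $B$ and of $B'$, in order. Both $u_1$ and $v_1$ receive entries, so they are minimal in $W$. By \eqref{eq_weights}, each left-variable node is $\succeq u_1$ or $\succeq v_1$. So $W$ has no other minimal node. Dually, its maximal nodes are $u_k$ and $v_l$.

Suppose $W$ has nodes other than the $u_i$ and $v_j$, and let $w$ be minimal among them. All arcs into $w$ come from the $u_i$ and $v_j$. There are at least two such arcs and no shortcut, so one comes from some $u_i$ and one from some $v_j$. Both have weight $0$. Appending them to the initial parts of $X$ and $\sigma X$, we get a positive and a negative $s$--$w$ path, both of weight $0$. This is absurd. Hence $W$ consists of the $u_i$ and $v_j$.

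By trimness and the absence of shortcuts, each nonminimal node of $W$ receives exactly one arc from the $u_i$ and one from the $v_j$; and dually. So the arcs from the $u_i$ to the $v_j$ form a bijection from $\{u_1,\dots,u_{k-1}\}$ to $\{v_2,\dots,v_l\}$. This bijection is increasing: arcs $(u_i,v_j)$ and $(u_{i'},v_{j'})$ with $i<i'$ and $j'<j$ would make the first one a shortcut. Thus $k=l$, and these arcs are the $(u_i,v_{i+1})$. Likewise we have the arcs $(v_i,u_{i+1})$. The pairs $W_i=\{u_i,v_i\}$ therefore satisfy Definition~\ref{def_ladder}(i).

Finally, each entry lies on a route $Y$ of nonzero height. By Step~2, the entry of $\sigma Y$ has the same tail, the other head, and the opposite sign. The dual holds for exits. This defines a mirror compatible with the signs, and $h$ is the height of the resulting flip.
\end{proof}

\section{The Reconstruction of a Flow Polytope}\label{se_main}

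An isomorphism of graphs may turn an exchange of one network into a flip of the other. We shall lengthen the ladder of this flip until its entries, or its exits, come in parallel pairs, and then convert the flip into an exchange. The first lemma provides the additional layers.

For a ladder, we denote by $p$ and $\bar p$ the tails of the two entries into a node of $W_1$, and by $q$ and $\bar q$ the heads of the two exits from a node of $W_k$. By the mirror, they are the same for both nodes of the layer. Possibly $p=\bar p$ or $q=\bar q$.

\begin{lemma}\label{lem_twins}
In a trim network, take a ladder with $p\ne\bar p$ and $p\not\prec\bar p$. Let $P$, $Q$ be routes with $\beta(P,Q)=2$, whose middle consists of $p$ and one node of each layer. Assume that $Q$ passes through $\bar p$ in case $\bar p\prec p$. Suppose $f_{PQ}=f_{P'Q'}$ for some pair with $\beta(P',Q')=2$ which is neither $\{P,Q\}$ nor its opposite. Then $p$ and $\bar p$ are twins.
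\end{lemma}

\begin{proof}
Let $M$ be the middle of $\{P,Q\}$, running from $p$ to $y\in W_k$. Let $M'$ be the middle of $\{P',Q'\}$, running from $x'$ to $y'$. As $I(P,Q)=I(P',Q')$, both $P'$ and $Q'$ are adjacent to $P$ and $Q$. If $P'$ met $M$, Lemma~\ref{lem_middle} would put it in the pair opposite to $\{P,Q\}$. Then $Q'$, which is not adjacent to $P'$, would be in that pair too. So $P'$ and $Q'$ miss $M$. Symmetrically, $P$ and $Q$ miss $M'$.

\medskip\noindent\textsl{Two potentials.}
Set $z=P+Q-P'-Q'$, on nodes as well as on arcs. For a path, consider the sum of $z$ over its nodes minus the sum of $z$ over its arcs. By \eqref{eq_beta} and $f_{PQ}=f_{P'Q'}$, this quantity is $0$ on each route. Hence it has a constant value $\lambda(v)$ on the $s$--$v$ paths and a constant value $\mu(v)$ on the $v$--$t$ paths. For each node $v$ and each arc $a$ from $u$ to $v$,
\begin{equation}\label{eq_potentials}
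z(v)=\lambda(v)+\mu(v),\qquad z(a)=\lambda(u)+\mu(v).
\end{equation}
Along any $s$--$v$ path, $\lambda(v)$ counts the entrances into $P$ and $Q$, minus the entrances into $P'$ and $Q'$. We record two facts, the claims on $\mu$ being dual to those on $\lambda$.
\begin{enumerate}[\quad(a)]
\item On $P$ and $Q$ we have $\lambda=0$ before $M$, $\lambda=\mu=1$ on $M$, and $\mu=0$ after $M$. The same holds on $P'$ and $Q'$, with $M'$ and the value $-1$.
\item If $\lambda(v)>0$ then $p\preceq v$, and if $\lambda(v)<0$ then $x'\preceq v$. If $\mu(v)>0$ then $v\preceq y$, and if $\mu(v)<0$ then $v\preceq y'$.
\end{enumerate}
For (a), note that up to $y$ neither $P$ nor $Q$ has entered $P'$ or $Q'$; otherwise $P'$ or $Q'$ would contain $y$. For (b), walk backward from $v$ to the first node $v_0$ lying on one of the four routes. Then $\lambda(v)=\lambda(v_0)$. Suppose this value is positive. If $v_0$ is on $P$ or $Q$, (a) gives $p\preceq v_0$. Otherwise $v_0$ is on $P'$, say, which has not yet entered $P$ or $Q$; so $\lambda(v_0)\le0$, a contradiction. Negative values are treated symmetrically.

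\medskip\noindent\textsl{The position of $M'$.}
For a node $u\ne p$ of $M$, let $\bar u$ be the other node of its layer. Take consecutive nodes $u$, $v$ of $M$, possibly with $u=p$. The arcs $(u,\bar v)$ and $(\bar u,v)$ lie on none of the four routes. So \eqref{eq_potentials} and (a) give $\mu(\bar v)=\lambda(\bar u)=-1$, and then $z(\bar u,\bar v)=-2$. Thus the arc $(\bar u,\bar v)$ lies on both $P'$ and $Q'$, and by (a) both its ends are in $M'$.

In particular $\bar p$ and $\bar y$ are in $M'$. The out-neighbors of $\bar y$ are those of $y$, where $\mu=0$ by (a); hence $y'=\bar y$. Since $Q$ misses $\bar p\in M'$, our assumption gives $\bar p\not\prec p$. So $p$ and $\bar p$ are incomparable.

\medskip\noindent\textsl{Outgoing arcs.}
Suppose an arc from $p$ or $\bar p$ to a node $w$ is not an entry. It lies on none of the four routes, so $\mu(w)=\pm1$ by \eqref{eq_potentials}. By (b), there is a path from $w$ to $W_k$. As $w$ is outside the ladder, $w\preceq p$ or $w\preceq\bar p$. This contradicts acyclicity or incomparability. So the arcs leaving $p$ and $\bar p$ are the four entries.

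\medskip\noindent\textsl{Incoming arcs.}
An arc $a$ from $u$ to $\bar p$ has $\lambda(u)\le0$ by (b), hence $z(a)\le-1$. There are at least two such arcs, and their values of $z$ sum to $z(\bar p)=-2$. So there are exactly two, each with $z=-1$. In particular $P'$ and $Q'$ reach $\bar p$ by different arcs, and $x'=\bar p$. In the same way, exactly two arcs have head $p$, each with $z=1$.

Let $N_0$ be the set of nodes which are neither $\succeq p$ nor $\succeq\bar p$. By (b), $\lambda=0$ on $N_0$. For $v\in N_0\setminus\{s\}$, Equation~\eqref{eq_potentials} gives $z(a)=z(v)$ for each arc $a$ with head $v$. There are at least two such arcs and their values sum to $z(v)$, so all these values are $0$. Also $z(s)=0$. Thus $z$ vanishes on the nodes of $N_0$ and on the arcs inside $N_0$.

The four routes leave $N_0$ by the arcs into $p$ and $\bar p$. Summing $z$ over the arcs that leave a node of $N_0$, we find that this node sends as many arcs to $p$ as to $\bar p$. So $p$ and $\bar p$ are twins.
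\end{proof}

Our induction deletes one of two parallel arcs, and it must keep track of the routes through the remaining one. We therefore prove a statement about networks with distinguished sets of routes.

A \textsl{bundle} is a nonempty set of arcs with a common tail or a common head, called its \textsl{center}. The set of routes using an arc of a given bundle is a \textsl{mark}. It is a \textsl{source mark} if the center is $s$. A family of sets is \textsl{laminar} if any two of its members are nested or disjoint.

Marks remain marks under trimming. Indeed, suppose we contract the only arc $(u,v)$ with head $v$. In a bundle containing $(u,v)$, replace this arc with the arcs leaving $v$; other bundles need no change. The other contraction is dual.

The next two statements share the following setting.
\begin{quote}
(S)\quad The networks $D$ and $D'$ are trim, and $\varphi\colon\RR(D)\to\RR(D')$ is a bijection preserving $\beta$. The family $\HH$ is a laminar family of marks of $D'$, whose preimages under $\varphi$ are source marks of $D$. The group $\Gamma$ is generated by the reflections of $D'$ that map each member of $\HH$ onto itself.
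\end{quote}
Setting (S) still holds if we replace $\varphi$ with $g\varphi$ for $g\in\Gamma$, or if we reverse $D'$.

\begin{lemma}\label{lem_exchange}
In Setting {\rm(S)}, let $\tau$ be the exchange of two parallel arcs leaving the source of $D$. Then $(g\varphi)\,\tau\,(g\varphi)^{-1}$ is an exchange of $D'$ for some $g\in\Gamma$.
\end{lemma}

\begin{proof}
Suppose not. By Proposition~\ref{prop_reflections}, all these reflections are flips. Replacing $\varphi$ with some $g\varphi$, assume that $\varphi\tau\varphi^{-1}$ is the flip of a ladder $W_1,\dots,W_k$ with $k$ as large as possible. Identify the routes of $D$ and $D'$ through $\varphi$. Let $h$ be the common height, and let $V_+$ and $V_-$ be the sets of routes of heights $1$ and $-1$.

In $D$, all routes of $V_+$ have the same first arc, and so do those of $V_-$. Hence
\begin{equation}\label{eq_constant}
\text{each $H\in\HH$ includes or misses $V_+$, and includes or misses $V_-$.}
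\end{equation}
Unless stated otherwise we now work in $D'$, where we fix a bundle and a center for each $H\in\HH$.

No center is a node $v$ of the ladder. Indeed, both $V_+$ and $V_-$ contain routes avoiding $v$, so by \eqref{eq_constant} the mark would miss $V_+\cup V_-$. But each arc incident with $v$ lies on a route of $V_+\cup V_-$.

\medskip\noindent\textsl{Case 1: $p=\bar p$ or $q=\bar q$.}
Say that $H\in\HH$ \textsl{splits} if it includes exactly one of $V_+$ and $V_-$. Compare $X$ with $X^*$ for $X\in V_+\cup V_-$. If $H$ does not split, its bundle is invariant under the mirror. If $H$ splits, there are two possibilities. Either the arcs of its bundle incident with the ladder are the two entries of one sign, which forces $p=\bar p$; or they are the two exits of one sign, which forces $q=\bar q$.

All four combinations of an entry sign and an exit sign occur on routes. So a laminar family cannot contain splitting marks of both kinds. Reversing $D'$ if necessary, we may thus assume that $p=\bar p$ and that no mark splits at the exits.

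Build a second ladder on the same layers. Its mirror agrees with $*$ except on the entries, where it matches the two entries of equal sign. Its exit signs are the old ones. For its entry signs $\ein'$, fix $u\in W_1$ and negate the old signs on the two entries into $u$ only. Let $\sigma$ be its flip.

By \eqref{eq_constant}, a bundle contains both or neither of two entries with the same old sign. So all our bundles are invariant under the new mirror, and $\sigma\in\Gamma$. The flip $\sigma$ preserves the old sign $\ein$. With \eqref{eq_exit}, we get for each route $Y$ meeting the ladder
\[
h(\sigma Y)\;=\;\tfrac12\big(\ein(Y)-\ein'(Y)\big).
\]
This equals $\ein(Y)$ if $Y$ passes through $u$, and $0$ otherwise. So $\sigma\tau\sigma$ is the exchange of the two arcs from $p$ to $u$, a contradiction.

\medskip\noindent\textsl{Case 2: $p\ne\bar p$ and $q\ne\bar q$.}
Choose the names so that $p\not\prec\bar p$ and $\bar q\not\prec q$. Take a spanning tree directed away from the source, whose path to $p$ passes through $\bar p$ if $\bar p\prec p$. Dually, take a spanning tree directed toward the sink, whose path from $q$ passes through $\bar q$ if $q\prec\bar q$. Fix a path $Z$ from $W_1$ to $W_k$.

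Let the route $Y$ follow the first tree to $p$, then go through $Z$ to $q$, and then follow the second tree. Define $Y_1$ in the same way with $\bar p$ in place of $p$, and $Y_2$ with $\bar q$ in place of $q$. Both $Y_1$ and $Y_2$ are adjacent to $Y$, and their heights differ from $h(Y)$.

In $D$, the height depends only on the first arc. So in $D$, the bubble of $Y$ and $Y_1$ and the bubble of $Y$ and $Y_2$ both start at the source. Reversing $D'$ interchanges the roles of $Y_1$ and $Y_2$. We may therefore assume that, in $D$, the first of these bubbles ends no later along $Y$ than the second.

In $D'$ the node $p$ is internal, because $p\not\prec\bar p$. So it receives an arc outside the first tree. Let $P$ follow the tree to the tail of this arc, then the arc, then $Y$. The route $P$ is adjacent to $Y$. It is also adjacent to $Y_1$, since the tree path to $\bar p$ avoids $p$. Put $Q=Y_2$. Then $\beta(P,Q)=2$. In $D'$, the middle of $\{P,Q\}$ consists of $p$ and the nodes of $Z$, and $Y$ belongs to the opposite pair.

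Let $\{P',Q'\}$ be the pair opposite to $\{P,Q\}$ in $D$. We claim that it does not contain $Y$. Otherwise, in $D$, the bubbles that $Y$ forms with $P$ and with $Q$ would share no arc of $Y$. The bubble with $Q$ starts at the source, so the bubble with $P$ would come after it, and hence after the bubble with $Y_1$. This would give $\beta(P,Y_1)=2$, which is false.

Thus $\{P',Q'\}$ is not opposite to $\{P,Q\}$ in $D'$. Yet $f_{PQ}=f_{P'Q'}$, because $\beta$ is the same in both networks. By Lemma~\ref{lem_twins}, $p$ and $\bar p$ are twins.

Make $W_0=\{p,\bar p\}$ into a ladder with one layer. Its exits are the entries of the old ladder, and we keep their signs. Choose a mirror and signs $\varepsilon_0$ for its entries, and let $\sigma$ be its flip.

The argument given before Case~1 shows that no center is in $W_0$ either. So an arc of one of our bundles that is incident with $W_0$ has its head in $W_0$, and its tail is the center. Each arc with head in $W_0$ lies on a route of $V_+$. By \eqref{eq_constant}, a bundle then contains both or neither of two such arcs that are mirror images. Hence $\sigma\in\Gamma$. By \eqref{eq_exit}, for each route $X$ meeting $W_0$,
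\[
h(\sigma X)\;=\;\tfrac12\big(-\varepsilon_0(X)+\eout(X)\big),
\]
where $\eout$ refers to the exits from $W_k$. So $\sigma\tau\sigma$ is the flip of a ladder with layers $W_0,W_1,\dots,W_k$. This contradicts the choice of $k$.
\end{proof}

\begin{proposition}\label{prop_marked}
In Setting {\rm(S)}, $g\varphi$ is affine for some $g\in\Gamma$.
\end{proposition}

\begin{proof}
We use induction on the number of routes, the case of one route being trivial. Take parallel arcs $e$, $e'$ leaving the source of $D$, with exchange $\tau$ and height $h$. By Lemma~\ref{lem_exchange} we may assume that $\varphi$ turns $\tau$ into the exchange of two arcs $d$, $d'$ of $D'$. Identify both sets of routes with one set $V$ through $\varphi$. Name the arcs so that the set $V_+$ of routes through $e$ is the set of routes through $d$. Then the set $V_-$ of routes through $e'$ is the set of routes through $d'$.

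Delete $e'$ and $d'$, and trim. We get networks $D_0$ and $D'_0$ with the common set of routes $V_0=V\setminus V_-$. Let $\HH_0$ consist of $V_+$ and the nonempty sets $H\cap V_0$, for $H\in\HH$. It is a family of marks of $D'_0$, and it is laminar by \eqref{eq_constant}. In $D$, trimming requires at most the contraction of $e$, so the members of $\HH_0$ are source marks of $D_0$. By induction, there is a product $g_0$ of reflections of $D'_0$, each preserving all members of $\HH_0$, which is affine as a map $\RR(D_0)\to\RR(D'_0)$.

Define $r\colon V\to V_0$ by $rX=\tau X$ on $V_-$ and $rX=X$ elsewhere. Then
\begin{equation}\label{eq_fold}
\beta(X,Y)\;=\;\beta(rX,rY)+\begin{cases}1&\text{if }h(X)\,h(Y)=-1,\\0&\text{otherwise.}\end{cases}
\end{equation}
Let $\sigma_0$ be a factor of $g_0$, with height $h_0$. It preserves $V_+$, so we can extend it to $V$ by setting $\sigma X=\tau\sigma_0\tau X$ on $V_-$. We have $h\circ\sigma=h$ and $r\sigma=\sigma_0r$. By \eqref{eq_fold}, $\sigma$ is a reflection with height $h_0\circ r$. By \eqref{eq_constant}, it preserves each member of $\HH$. So $g_0$ extends to some $g\in\Gamma$ with $gV_-=V_-$ and $rg=g_0r$.

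Finally, let $\chi$ be the indicator function of $V_-$. The affine functions on $\RR(D)$ are exactly the functions $F\circ r+\kappa\chi$, with $F$ affine on $\RR(D_0)$ and $\kappa\in\mathbb R$; here $\kappa$ is the weight of $e'$ minus the weight of $e$. The same holds for $D'$ and $D'_0$. As
\[
(F\circ r+\kappa\chi)\circ g\;=\;(F\circ g_0)\circ r+\kappa\chi,
\]
the map $g\colon\RR(D)\to\RR(D')$ is affine.
\end{proof}

\begin{theorem}\label{thm_main}
Let $D$ and $D'$ be networks, and let $\varphi$ be an isomorphism from $G(D)$ to $G(D')$. Then $g\varphi$ is affine for some product $g$ of reflections of $D'$. In particular, $\F(D)$ and $\F(D')$ are affinely isomorphic if and only if their graphs are isomorphic.
\end{theorem}

\begin{proof}
Trim both networks. By Proposition~\ref{prop_beta}, $\varphi$ preserves $\beta$. Apply Proposition~\ref{prop_marked} with $\HH=\es$.
\end{proof}

\begin{corollary}\label{cor_twins}
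Let $D$ be a trim network. The automorphism group of $G(D)$ is generated by the affine automorphisms of $\F(D)$ and the flips. All automorphisms of $G(D)$ are affine if and only if $D$ has no twins.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm_main} with Proposition~\ref{prop_reflections}. Exchanges are affine, flips are not (Lemma~\ref{lem_flip}), and a flip exists exactly when there are twins.
\end{proof}

The graph also determines much of the network. Let $\widehat D$ be $D$ together with a \textsl{return arc} from $t$ to $s$.

\begin{corollary}\label{cor_network}
Let $D$ and $D'$ be trim networks with at least two routes.
\begin{enumerate}[\quad\rm(i)]
\item Each affine bijection $\RR(D)\to\RR(D')$ is induced by a unique bijection between the arc sets. Hence $G(D)$ and $G(D')$ are isomorphic if and only if some bijection between the arc sets maps the routes of $D$, as sets of arcs, onto those of $D'$.
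\item If $G(D)$ and $G(D')$ are isomorphic and the undirected graph underlying $\widehat D$ is $3$-connected, then $D'$ is isomorphic to $D$ or to its reverse.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) An affine isomorphism maps facets to facets. By Proposition~\ref{prop_DS}(iii), facets correspond bijectively to arcs, and a route uses an arc exactly when it is outside the corresponding facet.

(ii) Extend the bijection in (i) to the return arcs. The routes, closed by the return arc, span the space of circulations of the strongly connected graph $\widehat D$. So the bijection preserves circulations and their minimal nonempty supports, which are the undirected cycles. By a theorem of Whitney, a bijection of edges preserving cycles in both directions, between a loopless $3$-connected graph and a graph without isolated nodes, is induced by an isomorphism of the graphs \citep[Section~5.3]{Oxl}. Directed cycles go to directed cycles, and each arc lies on one together with the return arc. So the orientations are all preserved or all reversed.
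\end{proof}

\begin{remark}\label{rem_facets}
The adjacency of facets, also characterized by \citet{DS}, does not determine a flow polytope, even when the dimension is given. Take a single internal node, with $i$ arcs from $s$ and $j$ arcs to $t$. The flow polytope is a product of simplices of dimensions $i-1$ and $j-1$. For $(i,j)=(3,5)$ and for $(i,j)=(4,4)$ it has dimension $6$ and eight pairwise adjacent facets. The numbers of vertices are $15$ and $16$.
\end{remark}

\section{Consequences for the Multiple Choice Polytope}\label{se_MCP}

Let $\CC$ be a set of $n$ alternatives. The network $D_{\mathrm{LO}}$ has the subsets of $\CC$ as nodes, the pairs $(T\setminus\{i\},T)$ with $i\in T$ as arcs, source $\es$ and sink $\CC$. Its routes are the linear orderings of $\CC$, and the MCP is affinely isomorphic to $\F(D_{\mathrm{LO}})$ \citep{Fio}.

\begin{proposition}\label{prop_MCP}
For $n\ge5$, all automorphisms of the graph of the MCP are affine. They form a group $\mathbb Z_2^{\,n(n-1)}\rtimes(S_n\times\mathbb Z_2)$, generated by the following operations on linear orderings:
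\begin{enumerate}[\quad\rm(i)]
\item relabeling the alternatives;
\item reversing the orderings;
\item for one pair $\{i,j\}$, interchanging $i$ and $j$ in the orderings where they are the first two alternatives, and fixing all other orderings;
\item the same with the last two alternatives.
\end{enumerate}
\end{proposition}

\begin{proof}
Trim $D_{\mathrm{LO}}$ by merging the singletons into the source and their complements into the sink. A remaining internal node $S$ has degrees $|S|$ and $n-|S|$, not both equal to $2$. So there are no twins. All automorphisms are affine by Corollary~\ref{cor_twins}, and all reflections are exchanges.

For each two-element set $E\subseteq\CC$ there is a pair $s_E$ of parallel arcs from the source to $E$, and a pair $t_E$ of parallel arcs from $\CC\setminus E$ to the sink. There are no other parallel arcs. The $n(n-1)$ exchanges are the operations (iii) and (iv).

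By Corollary~\ref{cor_network}(i), an automorphism permutes the arcs. It conjugates reflections to reflections, so it permutes the parallel pairs. Link two distinct parallel pairs when some route uses an arc of each. The links join $s_E$ and $t_F$ for $E\cap F=\es$, and form a connected bipartite graph. After composing with (ii) if needed, the automorphism permutes the $s_E$.

Two distinct pairs $s_E$, $s_{E'}$ have $\binom{n-3}2$ common neighbors if $E$ meets $E'$, and $\binom{n-4}2$ otherwise. So the permutation of the two-element sets preserves intersection. As $n\ge5$, the largest intersecting families of two-element sets are exactly the $n$ stars. Hence this permutation comes from a relabeling. After composing with (i), all $s_E$ are fixed, and then so are all $t_F$.

Any other arc $(S,T)$ has $|S|\ge2$ and $|T|\le n-2$. It shares a route with $s_E$ exactly when $E\subseteq S$, and with $t_F$ exactly when $F\cap T=\es$. These conditions determine $S$ and $T$, so the arc is fixed. What remains is a product of exchanges. The exchanges generate a normal subgroup $\mathbb Z_2^{\,n(n-1)}$, and $S_n\times\mathbb Z_2$ acts faithfully on the parallel pairs. This gives the stated group.
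\end{proof}

The bound $n\ge5$ cannot be lowered to $4$. For $n=4$, the six internal nodes of the trim network are pairwise twins, so the graph has non-affine automorphisms.

\subsection{Identification}

Two distributions on the linear orderings are \textsl{observationally equivalent} if they predict the same choice probabilities, that is, the same point of the MCP. A distribution is \textsl{identified} if it is equivalent to no other one. Call a pair of orderings identified when the uniform distribution on the pair is. By \citet{Tur} and \citet[Subsection~8.1]{DS}, the identified pairs are the edges of the MCP. Proposition~\ref{prop_MCP} thus has the following meaning for the model.

\begin{corollary}
Let $n\ge5$. A permutation of the linear orderings which preserves the identified pairs preserves observational equivalence between arbitrary distributions. There are exactly $2^{n(n-1)+1}\,n!$ such permutations.
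\end{corollary}

\section{Consequences for three other Flow Polytopes}\label{se_other}

We recall the other networks of \citet{DDFGR}.

The network $D_{\mathrm{WO}}$ for weak orders has the subsets of $\CC$ as nodes, and an arc $(S,T)$ whenever $S$ is a proper subset of $T$.

The network $D_{\mathrm{IO}}$ for interval orders has as nodes the pairs $(X,Y)$ with $Y\subseteq X\subseteq\CC$. An arc adds one alternative either to $X$ or to $Y$.

The network $D_{\mathrm{SO}}$ for semiorders has as nodes the triples $(X,Y,L)$ with $Y\subseteq X\subseteq\CC$ and $L$ a linear ordering of $X\setminus Y$. An arc either adds an alternative to $X$ and puts it last in $L$, or moves the first alternative of $L$ into $Y$.

In each case all sets are empty at the source and equal to $\CC$ at the sink.

\begin{proposition}
All automorphisms of $G(D_{\mathrm{WO}})$ are affine for $n\ge3$. All automorphisms of $G(D_{\mathrm{IO}})$ and of $G(D_{\mathrm{SO}})$ are affine for $n\ge5$.
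\end{proposition}

\begin{proof}
By Corollary~\ref{cor_twins}, it suffices to show that there are no twins after trimming. Trimming never lowers the degrees of a surviving node.

In $D_{\mathrm{WO}}$, the node $S$ has degrees $2^{|S|}-1$ and $2^{n-|S|}-1$, one of which is at least $3$. In $D_{\mathrm{IO}}$, the node $(X,Y)$ has degrees $|X|$ and $n-|Y|$, whose sum is at least $5$. So no twins arise in these two networks.

In $D_{\mathrm{SO}}$, the node $(X,Y,L)$ has in-degree $|Y|$ and out-degree $n-|X|$ if $X=Y$; both degrees are larger by $1$ otherwise. Merge into the source the nodes with $Y=\es$ and those with $X=Y$ of size $1$. Then merge into the sink the remaining nodes with $X=\CC$ and those with $X=Y$ of size $n-1$. These are contractions of idle arcs. The other internal nodes keep their degrees, and the result is trim.

Its internal nodes with both degrees equal to $2$ are the $(X,\{j\},L)$ with $|X|=n-1$. Such a node has a single internal out-neighbor, obtained by moving the first alternative of $L$ into $Y$; this neighbor determines $X$. It has a single internal in-neighbor, obtained by deleting the last alternative of $L$; given $X$, this neighbor determines $j$ and $L$. So no two of these nodes are twins.
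\end{proof}

\end{document}
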